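# INERTIA AND THE ACCELERATION OF ITERATIVE REFINEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far iterative refinement can be accelerated, in the worst case, when it uses a symmetric factorization with $m$ negative pivots. The factorization is assumed to have relative error at most $\rho<1$, errors and residuals are measured in norms defined by the factors, and all later operations are exact. Let $\delta=1-\rho\le 1/2$ and $\ell\ge1$. The best polynomial acceleration, which GMRES computes, reduces the residual by $e^{-\ell}$ in a number of solves of exact order $\min\{\ell/\delta,\sqrt{\ell(\ell+m)/\delta}\}$. For fixed $m$ and $\rho$, its worst residual is asymptotically $(3+2\sqrt2)^m$ times the Chebyshev bound of the definite case. Among all deterministic methods that know the factors and access the matrix only through products, the optimal order is $\min\{\ell/\delta,\,m+\ell/\sqrt\delta\}$. No bound depends on the dimension or on the conditioning of eigenvectors.

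**Key words.** Iterative refinement, Chebyshev method, symmetric indefinite matrices, inertia, GMRES.

**AMS subject classifications.** 65F10, 65F05, 41A10, 47B50

**1. Introduction.** When a linear system is solved by refining the output of an inaccurate factorization, much of the cost can lie in the repeated solves with the factors. Arioli and Scott [2] reduced their number by Chebyshev acceleration. On real symmetric problems they obtained good results with ellipses that almost collapse onto the real axis. They reported that they had no theory for this, and that small examples behave differently.

For a definite factorization, the iteration matrix is similar to a symmetric matrix, and acceleration replaces $1/\delta$ by $1/\sqrt\delta$ in the iteration count [10]. For an indefinite one, it may have complex eigenvalues and Jordan blocks. The factorization itself reports how indefinite it is, so we ask: *how much acceleration does symmetry guarantee when there are $m$ negative pivots?*

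It is classical that there are then at most $2m$ nonreal eigenvalues; see [12] and, for a recent account, [16]. Bounds for GMRES that remove outlying eigenvalues [3, 7], or that use pseudospectra of a low-rank modification of the identity [4], contain constants that depend on eigenvectors or resolvents. The sharp complexity results of [5, 6] have no parameter corresponding to $m$, and those of [5] involve an eigenvector condition number for nonnormal matrices. The numerical range cannot give the Chebyshev rate, since for $m=1$ it may already be the square with vertices $\pm\rho,\pm i\rho$. Closest in spirit are the bounds of [11, 14], which tolerate low-rank perturbations and avoid eigenvectors. We know of no earlier determination of the worst-case dependence on $m$.

The remainder of this section fixes the notation and states the answers. Section 2 contains the two tools on which they rest. The number of solves is analysed in Section 3, and the sharp cost of a negative pivot in Section 4. Section 5 treats methods that use the signs of the pivots, and Section 6 draws conclusions.

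We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|f\|_\infty$ for the maximum of $|f|$ on $[-1,1]$, and $T_k$ for the Chebyshev polynomials. The symbol $\asymp$ means equality up to absolute constant factors.

Let $A\in\mathbb R^{n\times n}$ be symmetric and consider $Ax=b$. After diagonalizing and scaling the pivot blocks, a nonsingular computed $LDL^T$ factorization reads
$$A+F=M=GJG^T,\qquad J=\operatorname{diag}(I_{n-m},-I_m).$$
Changing the sign of the system, we may take $m$ to count the less frequent sign. Our assumption is
$$\|E\|\le\rho<1,\qquad E=G^{-1}FG^{-T}. \tag{1.1}$$
With $y=JG^Tx$, $c=G^{-1}b$ and $H=EJ$, the system becomes
$$(I-H)y=c,$$
and its residual is $G^{-1}(b-Ax)$. A product with $H$, or with $E$, costs two substitutions and one product with $A$. We call it a *solve*, and we assume exact arithmetic after the factorization.

A real matrix $H$ has *index at most $m$* if $JH$ is symmetric for some $J=\operatorname{diag}(\pm1)$ with at most $m$ negative entries. The matrix $EJ$ has this property. Conversely, every such matrix arises by taking $M=J$ and $F=HJ$.

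Let $\mathcal S_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(1)=1$. Starting from zero, iterative refinement has residual $H^kc$, and a polynomial acceleration has residual $p(H)c$ with $p\in\mathcal S_k$. GMRES selects the best $p$, so we study
$$R_k(m,\rho)=\sup_{H,c}\ \min_{p\in\mathcal S_k}\|p(H)c\|.$$
The supremum is over all dimensions, all $H$ of index at most $m$ with $\|H\|\le\rho$, and all unit vectors $c$. Put
$$\delta=1-\rho,\qquad \xi=1/\rho,\qquad q=\frac{\rho}{1+\sqrt{1-\rho^2}},\qquad \gamma=3+2\sqrt2 .$$
In the definite case, $R_k(0,\rho)=1/T_k(\xi)$. We shall use
$$q^k\le 1/T_k(\xi)\le2q^k,\qquad\text{and}\qquad \sqrt\delta\le\log(1/q)\le2\sqrt\delta\quad\text{if }\rho\ge\tfrac12 . \tag{1.2}$$

For $\rho\ge1/2$ and $\ell\ge1$, the worst-case numbers of solves needed to reduce the residual by $e^{-\ell}$ have the following orders.

| Method | Solves | |
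|---|---|---|
| Iterative refinement | $\ell/\delta$ | classical |
| Best polynomial acceleration | $\min\{\ell/\delta,\ \sqrt{\ell(\ell+m)/\delta}\}$ | Theorem 3.1 |
| Best deterministic method based on solves | $\min\{\ell/\delta,\ m+\ell/\sqrt\delta\}$ | Theorem 5.1 |

In addition, Theorem 4.1 shows that $R_k\le36\gamma^mq^k$ always, and that $R_kT_k(\xi)\to\gamma^m$ as $k\to\infty$ for fixed $m$ and $\rho$.

REMARK 1. *For $m=0$, $\|E\|$ is the spectral radius of $M^{-1}F$; in general it may be larger. The results on $R_k$ hold for any $G$ with $M=GJG^T$. If $GG^T=(M^2)^{1/2}$, then $E$ is symmetric and similar to $F(M^2)^{-1/2}$, so $\|E\|\le\|FM^{-1}\|$. Converting a relative residual bound to the norm $\|b-Ax\|$ costs at most a factor $\|G\|\|G^{-1}\|$.*

**2. Polynomial acceleration and inertia.** Our upper bounds combine two classical facts. One is the existence of definitizing polynomials, which goes back to Pontryagin and Krein [12]. The other is von Neumann's inequality: if $\|K\|\le1$ and $f$ is analytic on the closed unit disc, then $\|f(K)\|\le\max_{|z|=1}|f(z)|$.

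LEMMA 2.1. *Let $K$ have index at most $m$ and $\|K\|\le1$. There are points $\lambda_1,\dots,\lambda_{2m}$ in the closed unit disc, with $\lambda_{m+j}=\bar\lambda_j$, such that the polynomials*
$$\Pi(z)=\prod_{j=1}^{2m}(z-\lambda_j),\qquad \Omega(z)=\prod_{j=1}^{2m}(1-\lambda_jz)$$
*satisfy*
$$\|\Pi(K)f(K)\|\le\|\Omega f\|_\infty \tag{2.1}$$
*for every complex rational $f$ without poles in that disc. If $\|K\|<1$, then $|\lambda_j|<1$, and there are real symmetric $V,Y$ of norm at most one such that, for $B=\Pi/\Omega$ and all such $f$,*
$$B(K)f(K)=JVf(Y)V. \tag{2.2}$$

*Proof.* Suppose first that $\|K\|<1$ and that $K$ has simple eigenvalues. Since $JK=K^TJ$, eigenvectors $u,v$ for different eigenvalues satisfy $u^TJv=0$. Thus $\mathbb R^n$ is a $J$-orthogonal sum of invariant lines, one for each real eigenvalue, and invariant planes, one for each conjugate pair. The form $v^TJv$ is nondegenerate on each summand. It is indefinite on each plane, because $\bar u^TJu=0$ for a nonreal eigenvector $u$.

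Hence at most $m$ summands contain a vector with $v^TJv<0$. Take one eigenvalue from each of them, and add zeros if necessary, to obtain $\lambda_1,\dots,\lambda_m$. The Blaschke product $B$ is nonnegative on $[-1,1]$, and $B(K)$ vanishes on these summands. The symmetric matrix $W=JB(K)$ is therefore positive semidefinite.

If $K$ has multiple eigenvalues, apply this argument to $K+\tau\operatorname{diag}(1,\dots,n)$. This matrix has index at most $m$, and its eigenvalues are simple for all but finitely many $\tau$. Let $\tau\to0$ along a sequence on which the $\lambda_j$ converge. The limits satisfy $|\lambda_j|\le\|K\|<1$, and $W$ is again positive semidefinite.

Von Neumann's inequality gives $\|W\|\le1$. Set $V=W^{1/2}$ and $Y=V^+WKV^+$, where $V^+$ is the pseudoinverse. From $WK=K^TW$ we see that $Y$ is symmetric and that $YV=VK$. Then $Y^j=VK^jV^+\to0$, so $\|Y\|<1$. Finally, $JB(K)f(K)=V^2f(K)=Vf(Y)V$, which is (2.2).

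Replacing $f$ by $\Omega f$ gives (2.1). For $\|K\|=1$, apply (2.1) to $\theta K$ and let $\theta\uparrow1$ along a sequence on which the $\lambda_j$ converge. ∎

For lower bounds, normal matrices suffice. The next argument is the usual minimax one; compare [9].

LEMMA 2.2. *Let $Z$ consist of $[-\rho,\rho]$ and at most $m$ conjugate pairs in $|z|\le\rho$. For each $k$ there are a matrix $H$ of index at most $m$ with $\|H\|\le\rho$, and a unit vector $c$, such that*
$$\min_{p\in\mathcal S_k}\|p(H)c\|=\min_{p\in\mathcal S_k}\max_Z|p|.$$

*Proof.* By the minimax theorem, the square of the right-hand side equals $\min_p\int|p|^2d\mu$ for some probability measure $\mu$ on $Z$. Only finitely many moments are involved, so by Carathéodory's theorem we may take $\mu$ to have finite support.

Give $H$ a block $[z]$, with $J$-block $[1]$, for each real atom $z$. For each pair $\alpha\pm i\beta$, give it a block $\begin{bmatrix}\alpha&\beta\\-\beta&\alpha\end{bmatrix}$, with $J$-block $\operatorname{diag}(1,-1)$. Let the squared norm of each block of $c$ be the corresponding mass. Then $\|p(H)c\|^2=\int|p|^2d\mu$ for every real $p$. ∎

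REMARK 2. *Once $m\ge1$, any point of $|z|\le\rho$ can be an eigenvalue. The maximum principle, applied to $p(z)/z^k$ outside this disc, gives $\max_{|z|=\rho}|p|\ge\rho^k$ for $p\in\mathcal S_k$. Thus no polynomial fixed in advance improves on iterative refinement in the worst case. The polynomials below depend on $H$, but GMRES matches their residuals without knowing them.*

**3. Analysis of the number of solves.**

THEOREM 3.1. *Let $1/2\le\rho<1$ and $\ell\ge1$. The least $k$ for which $R_k(m,\rho)\le e^{-\ell}$ satisfies*
$$k\asymp\min\Big\{\frac\ell\delta,\ \sqrt{\frac{\ell(\ell+m)}{\delta}}\Big\}.$$

**3.1. Upper bound.** We prove that $N$ steps of iterative refinement can be reproduced by a polynomial of much lower degree. For $m=0$, this is the approximation of monomials due to Newman and Rivlin [15].

THEOREM 3.2. *Let $H$ have index at most $m$ and $\|H\|\le1$. For every integer $N\ge1$ and every $0<\varepsilon<1$, there is a real polynomial $p$ with*
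$$p(1)=1,\qquad\|H^N-p(H)\|\le\varepsilon,\qquad \deg p\le20\sqrt{N\big(m+4+\log(1/\varepsilon)\big)}.$$

The proof uses the polynomial of degree $d-1$
$$\psi_s(z)=\frac{T_d(s)-T_d(z)}{(s-z)\,T_d'(s)},\qquad s=\cosh u,\quad u=a+i\alpha,\quad a>0,$$
for which $\psi_s(s)=1$. Since $T_d(s)=\cosh du$ and $T_d'(s)=d\sinh du/\sinh u$,
$$|s-x|\,|\psi_s(x)|\le\frac{(\cosh da+1)\,|\sinh u|}{d\sinh da}=\frac{|\sinh u|}{d}\coth\frac{da}2,\qquad -1\le x\le1. \tag{3.1}$$

*Proof of Theorem 3.2.* Put $\Lambda=m+4+\log(1/\varepsilon)$ and $t=\sqrt{\Lambda/N}$. If $t>1$, take $p=z^N$. Otherwise set
$$r=\cosh t,\qquad d=\lceil8/t\rceil,\qquad\nu=\lceil2\Lambda/t\rceil,$$
and apply Lemma 2.1 to $K=H\oplus[1]$. For $s=re^{i\theta}$, define
$$P_s(z)=\frac{\Pi(z)}{\Pi(s)}\,\psi_s(z)^{2m}\,\frac{T_\nu(z)}{T_\nu(s)},\qquad\text{so that } P_s(s)=1.$$

We first bound $\|P_s(K)\|$. The condition $|s|=r$ reads $\sinh^2a=\sinh^2t+\sin^2\alpha$. Hence $a\ge t$ and $|\sin\alpha|\le\sinh a\le\cosh1$, and the last inequality implies $\sinh a\le1.3a$. It follows that
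$$|\sinh u|\le1.3\sqrt2\,a,\qquad|\sin\theta|\le|\operatorname{Im}s|=\sinh a\,|\sin\alpha|\le2a^2. \tag{3.2}$$
As $da\ge8$, the right-hand side of (3.1) is at most $2a/d\le at/4$.

For $|\lambda|\le1$ and $-1\le x\le1$, we also have
$$\frac{|1-\lambda x|}{|s-\lambda|}\le1+\frac{|s-x|}{r-1}\le\frac{4|s-x|}{t^2}.$$
By the maximum principle, the first inequality need only be checked for $|\lambda|=1$, where $|1-\lambda x|=|\lambda-x|$. The second uses $|s-x|\ge r-1\ge t^2/2$.

Thus $|1-\lambda_jx|\,|\psi_s(x)|/|s-\lambda_j|\le a/t$ for each $j$. From (2.1), the inequality $a/t\ge1+\log(a/t)$, and (3.2), we obtain
$$\|P_s(K)\|\le\frac{(a/t)^{2m}}{\sinh\nu a}\le3\Big(\frac at\Big)^{2m}e^{-2\Lambda a/t}\le3e^{-2\Lambda}\Big(\frac ta\Big)^4\le3e^{-2\Lambda}\min\Big\{1,\frac{4t^4}{\sin^2\theta}\Big\}.$$
The mean over $\theta$ of the last minimum is at most $\frac2\pi\int_0^\infty\min\{1,(\pi t^2/\theta)^2\}\,d\theta=4t^2$.

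Now let
$$p_0(z)=\frac1{2\pi i}\oint_{|s|=r}s^N\,\frac{1-P_s(z)}{s-z}\,ds .$$
This is a polynomial of degree at most $2md+\nu-1\le(18m+2\Lambda)/t\le20\sqrt{N\Lambda}$. By Cauchy's formula,
$$K^N-p_0(K)=\frac1{2\pi i}\oint_{|s|=r}s^N(sI-K)^{-1}P_s(K)\,ds .$$
Since $\|(sI-K)^{-1}\|\le2/t^2$ and $r^{N+1}\le e^{Nt^2}=e^\Lambda$, this matrix has norm at most $24e^{-\Lambda}\le\varepsilon/2$. Taking real parts of the coefficients of $p_0$ preserves the bound. The block $[1]$ of $K$ shows that $|1-p_0(1)|\le\varepsilon/2$, so $p=p_0+1-p_0(1)$ has the required properties. ∎

For the upper bound in Theorem 3.1, take $N=\lceil(\ell+1)/\delta\rceil\le3\ell/\delta$, so that $\|H^N\|\le e^{-\ell}/2$. Then use either $z^N$ itself or Theorem 3.2 with $\varepsilon=e^{-\ell}/2$.

**3.2. Lower bound.** We place the nonreal eigenvalues at equal spacing on a short arc of $|z|=\rho$. Suppose that $R_k(m,\rho)\le e^{-\ell}$, and put $\mu=\min\{m,\lfloor\ell/(40\delta)\rfloor\}$. Since $\ell+\mu\ge\min\{\ell+m,\ \ell/(40\delta)\}$, it is enough to prove
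$$k\ge\sqrt{\frac{\ell(\ell+\mu)}{320\,\delta}}. \tag{3.3}$$
The definite case and (1.2) give $k\ge\ell/(2\sqrt\delta)$, which proves (3.3) when $\mu<\ell$.

Assume then that $\mu\ge\ell$. Set $\eta=\ell/10$ and $h=\log(1/\rho)/\eta$. Then $h\le20\delta/\ell$ and $2\mu h\le1$. By Lemma 2.2, after rescaling, there is a polynomial $P$ of degree at most $k$ with
$$\|P\|_\infty\le1,\qquad|P(e^{ijh})|\le1\quad(|j|\le\mu),\qquad P(e^{h\eta})=e^\ell .$$
We show that $k>\sqrt{\mu/(8h)}$, which implies (3.3). Suppose not, and define
$$f(\zeta)=P(e^{h\zeta})\,\frac{\sinh\zeta}{\zeta},\qquad\varpi(\zeta)=\zeta\prod_{j=1}^{\mu}\Big(1+\frac{\zeta^2}{j^2}\Big).$$

On the circle $|\zeta|=2\mu$, write $e^{h\zeta}=\cosh(a+i\alpha)$ with $a\ge0$. Then
$$a^2/2\le\cosh a-\cos\alpha=|e^{h\zeta}-1|\le4\mu h .$$
Bernstein's bound for the growth of a polynomial off $[-1,1]$ gives $|P(e^{h\zeta})|\le e^{ka}\le e^\mu$. Hence $|f|\le e^{3\mu}/(4\mu)$ on the circle. Using $\mu!\le e\sqrt\mu\,(\mu/e)^\mu$, we also have there
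$$|\varpi|\ge2\mu\,\frac{(3\mu^2)^\mu}{\mu!^2}\ge2\cdot3^\mu e^{2\mu-2}.$$
Therefore $|f/\varpi|\le1$ on the circle. As $\eta\le\mu$, the residue theorem applied to $f(\zeta)/(\varpi(\zeta)(\zeta-\eta))$ yields
$$\Big|\frac{f(\eta)}{\varpi(\eta)}+\sum_{|j|\le\mu}\frac{f(ij)}{\varpi'(ij)\,(ij-\eta)}\Big|\le2 .$$
Here $|\varpi'(ij)|=(\mu-j)!\,(\mu+j)!/\mu!^2\ge1$, while $|f(0)|\le1$ and $|f(ij)|\le1/|j|$ for $j\ne0$. Since $\varpi(\eta)\le\sinh(\pi\eta)/\pi$, we conclude that
$$e^\ell\le f(\eta)\le\frac{\sinh\pi\eta}{\pi}\Big(\frac1\eta+\frac{\pi^2}3+2\Big)\le e^{\pi\eta}(1+6\eta)<e^{10\eta}=e^\ell .$$
This contradiction completes the proof of Theorem 3.1. ∎

**4. Best achievable rate.** When $m$ is fixed, the Chebyshev rate survives and its constant can be found exactly.

THEOREM 4.1. *Let $0<\rho<1$. If $H$ has index at most $m$ and $\|H\|\le\rho$, then for every $k$*
$$\min_{p\in\mathcal S_k}\|p(H)\|\le36\,\gamma^mq^k. \tag{4.1}$$
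*Moreover, for fixed $m$ and $\rho$,*
$$\lim_{k\to\infty}R_k(m,\rho)\,q^{-k}=2\gamma^m. \tag{4.2}$$

We change variable by $s=(z-\rho^2)/(\rho(1-z))$. This maps $|z|\le\rho$ onto the unit disc, $[-\rho,\rho]$ onto $[-1,1]$, and $1$ to $\infty$. It takes $H$ to a matrix $K$ of index at most $m$. By von Neumann's inequality $\|K\|\le1$, with strict inequality if $\|H\|<\rho$.

Let $\mathcal R_k$ be the space of real polynomials of degree at most $k$ in $1/(s+\xi)$. Since $1-z=(\xi-\rho)/(s+\xi)$, the set $\mathcal S_k$ becomes $\{f\in\mathcal R_k:f(\infty)=1\}$.

Let $d\omega=dx/(\pi\sqrt{1-x^2})$ on $[-1,1]$, and write $\operatorname{gm}(f)=\exp\int\log|f|\,d\omega$. This mean is multiplicative, and it is classical that
$$\operatorname{gm}(x-z)=|w(z)|/2,\qquad w(z)=z\pm\sqrt{z^2-1},\quad|w(z)|\ge1. \tag{4.3}$$
In particular, $\operatorname{gm}(x+\xi)=1/(2q)$. For $|\lambda|\le1$, we have $\operatorname{gm}(1-\lambda x)=|1\pm\sqrt{1-\lambda^2}|/2\le(1+\sqrt2)/2$. Hence
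$$\operatorname{gm}(\Omega)\le(\gamma/4)^m. \tag{4.4}$$

**4.1. A bound for every step.** By continuity of the bound in $\rho$, we may assume $\|H\|<\rho$. Let $R$ be the left-hand side of (4.1), and suppose $R>0$. It is the distance from $I$ to the span of $(K+\xi I)^{-j}$, $1\le j\le k$. By duality there is a real matrix $X$ of nuclear norm one with $\operatorname{tr}X=R$ and $\operatorname{tr}X(K+\xi I)^{-j}=0$ for $1\le j\le k$. Thus
$$g(s)=\operatorname{tr}X(sI-K)^{-1}$$
has a zero of order at least $k$ at $-\xi$, and $g(s)\sim R/s$ at infinity.

Apply (2.2) with $f(z)=1/(s-z)$, $|s|>1$. This gives an identity between rational functions of $s$,
$$B(s)(sI-K)^{-1}=\Delta_s(K)+JV(sI-Y)^{-1}V,\qquad\Delta_s(z)=\frac{B(s)-B(z)}{s-z}.$$
For $|s|<1$, von Neumann's inequality gives $\|\Delta_s(K)\|\le2/(1-|s|)$. Let $Y=\sum t_ie_ie_i^T$ be a spectral decomposition and put $\mu_i=\operatorname{tr}XJVe_ie_i^TV$. Then, for $|s|<1$,
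$$\Big|B(s)g(s)-\sum_i\frac{\mu_i}{s-t_i}\Big|\le\frac2{1-|s|},\qquad\sum_i|\mu_i|\le1. \tag{4.5}$$
The second inequality holds because $\|\sum\pm e_ie_i^T\|=1$ for all choices of signs.

The function $g$ has no poles in $|s|\ge1$. By (4.5), all finite poles of $\Pi g=\Omega Bg$ therefore lie in $[-1,1]$. Since $\Pi g\sim Rs^{2m-1}$ at infinity, factorizing its numerator and denominator and using (4.3) gives
$$\operatorname{gm}(\Pi g)\ge R\,2^{1-2m}q^{-k}. \tag{4.6}$$

To bound $\operatorname{gm}(Bg)$, we use the standard argument for Kolmogorov's inequality [8]. Let $C(x)=\sum\nu_i/(x-x_i)$, with $\nu_i>0$ and $x_i\in[-1,1]$. The function
$$\Phi(v)=\sum_i\nu_i\frac{1-v^2}{1-2x_iv+v^2}$$
has positive real part in $|v|<1$, so $|\Phi|^{1/2}\le\sqrt2\operatorname{Re}\Phi^{1/2}$ there. Also $|\Phi(e^{i\theta})|=|\sin\theta\;C(\cos\theta)|$. The mean value property and Fatou's lemma give
$$\int\big(\sqrt{1-x^2}\,|C(x)|\big)^{1/2}d\omega\le\Big(2\sum\nu_i\Big)^{1/2}.$$

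By (4.5), $|Bg|$ is bounded on $(-1,1)$ by a sum of four functions $|C|$ of this type. Two are $2/(1\pm x)$, and the other two collect the positive and the negative $\mu_i$. Consequently
$$\int\big(\sqrt{1-x^2}\,|Bg|\big)^{1/2}d\omega\le2+2+2=6 .$$
Jensen's inequality and $\operatorname{gm}(\sqrt{1-x^2})=1/2$ give $\operatorname{gm}(Bg)\le72$. Together with (4.4) and (4.6), this proves (4.1). ∎

**4.2. The exact constant.** We need a form of Bernstein's asymptotics for weighted Chebyshev polynomials. The construction in the proof is the classical one [1].

LEMMA 4.2. *Let $\varphi$ be continuous and positive on $[-1,1]$, and let*
$$\epsilon_j(\varphi)=\min\{\|\varphi Q\|_\infty:Q\in\mathcal R_j,\ Q(\infty)=1\}.$$
*Then $\epsilon_j(\varphi)\,q^{-j}\to2\operatorname{gm}(\varphi)$ as $j\to\infty$.*

*Proof.* Both sides are monotone and homogeneous in $\varphi$. By the Weierstrass theorem, it suffices to treat $\varphi=1/S$ with $S\in\mathcal R_d$ positive on $[-1,1]$.

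Put $s=(v+1/v)/2$, so that $s+\xi=(1+qv)(1+q/v)/(2q)$. By the Fejér–Riesz theorem, $S=\Gamma(v)\Gamma(1/v)$, where $(1+qv)^d\Gamma(v)$ is a real polynomial of degree at most $d$ without zeros in $|v|\le1$. Hence $\Gamma(0)^2=\operatorname{gm}(S)$. For $j\ge2d$, set
$$Q=\tfrac12\big[\beta(v)^j\Gamma(v)^2+\beta(v)^{-j}\Gamma(1/v)^2\big],\qquad\beta(v)=\frac{1+qv}{v+q}.$$
This function is invariant under $v\mapsto1/v$. Its only poles are at $-q$ and $-1/q$, and have order at most $j$. Thus $Q\in\mathcal R_j$.

On $|v|=1$, $Q/S$ is the real part of $\beta^j\Gamma(v)/\Gamma(1/v)$, which has modulus one and winding number $-j$. So $Q/S$ alternates between its extreme values $\pm1$ at $j+1$ points of $[-1,1]$. By the alternation theorem, $Q/Q(\infty)$ is optimal. Finally, evaluation at $v=0$ gives $Q(\infty)=\frac12q^{-j}\operatorname{gm}(S)+O(q^j)$. ∎

*Proof of (4.2).* Put $j=k-2m$ and $\varphi_\lambda=|\Omega|/(x+\xi)^{2m}$, where $\lambda=(\lambda_1,\dots,\lambda_m)$. Applying (2.1) to the functions $\Pi Q/(s+\xi)^{2m}$ shows that
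$$\min_{p\in\mathcal S_k}\|p(H)\|\le\epsilon_j(\varphi)$$
for every continuous positive $\varphi\ge\varphi_\lambda$. By (4.4), $\operatorname{gm}(\varphi_\lambda)\le\gamma^mq^{2m}$.

Fix $\eta>0$. For each $\lambda$ in the closed unit polydisc, choose $\tau>0$ with $\operatorname{gm}(\varphi_\lambda+\tau)\le(1+\eta)\gamma^mq^{2m}$. This weight dominates $\varphi_{\lambda'}$ for all $\lambda'$ near $\lambda$. By compactness, finitely many such weights serve for all $H$. Lemma 4.2 then gives $\limsup R_kq^{-k}\le2(1+\eta)\gamma^m$.

For the reverse inequality, fix distinct $\lambda_1,\dots,\lambda_m$ in the open upper half of the unit disc, and form $\Pi$ from them and their conjugates. Lemma 2.2 gives $f_k\in\mathcal R_k$ with $f_k(\infty)=1$ and $|f_k|\le R_k$ on $[-1,1]$ and at all $2m$ points $\lambda_i$.

The function $C_j=(\beta^j+\beta^{-j})/2\in\mathcal R_j$ satisfies $\|C_j\|_\infty=1$ and $|C_j(\lambda_i)|\to\infty$. Let $l_k\in\mathcal R_{2m}$ vanish at infinity and interpolate $f_k/C_j$ at the $\lambda_i$. Then $\|l_k\|_\infty=o(R_k)$, and
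$$f_k-l_kC_j=\frac{\Pi\,Q}{(s+\xi)^{2m}}\qquad\text{for some }Q\in\mathcal R_j\text{ with }Q(\infty)=1 .$$
By Lemma 4.2 and (4.3),
$$(1+o(1))R_k\ge\epsilon_j\big(\Pi/(x+\xi)^{2m}\big)\sim2q^k\prod_{i=1}^{2m}|w(\lambda_i)| .$$
Now let $\lambda_1,\dots,\lambda_m$ tend to the imaginary unit, where $|w|=1+\sqrt2$. The product tends to $\gamma^m$. ∎

REMARK 3. *Asymptotically, each negative pivot costs GMRES $\log_{10}\gamma\approx0.77$ decimal digits in the worst case, whatever the value of $\rho$. This amounts to about $1.3$ solves for $\rho=0.5$, and about $12$ solves for $\rho=0.99$.*

**5. How to use the signs of the pivots.** Polynomial acceleration ignores which pivots are negative. A method that uses this information need pay only one solve for each. Partition $H$, $c$ and $y$ conformally with $J$. The blocks $H_{11}$ and $H_{22}$ are symmetric, and $H_{21}=-H_{12}^T$. The following algorithm is ordinary block elimination.

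ALGORITHM 5.1. *Refinement with the negative pivots eliminated.*

1. Compute $H_{12}$ and $H_{22}$ by $m$ independent solves, and set $H_{21}=-H_{12}^T$.
2. Set $\hat c=c_1+H_{12}(I-H_{22})^{-1}c_2$.
3. Apply $j$ steps of MINRES, from zero, to $(I-\hat H)y_1=\hat c$, where $\hat H=H_{11}+H_{12}(I-H_{22})^{-1}H_{21}$.
4. Set $y_2=(I-H_{22})^{-1}(c_2+H_{21}y_1)$.

It uses $m+j$ solves and stores $m$ additional vectors. We compare it with all deterministic algorithms that are given $J$, $\rho$ and $c$, and that learn about $E$ only through products with vectors of their choice.

THEOREM 5.1. *Let $1/2\le\rho<1$ and $\ell\ge1$. Let $k$ be the least number of products with which such an algorithm can guarantee $\|c-(I-H)y\|\le e^{-\ell}\|c\|$, in every dimension, for every symmetric $E$ with $\|E\|\le\rho$ and at most $m$ negative pivots. Then*
$$k\asymp\min\{\ell/\delta,\ m+\ell/\sqrt\delta\}.$$
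*This order is attained by the better of iterative refinement and Algorithm 5.1.*

*Proof. Upper bound.* Iterative refinement gives the first term. In Algorithm 5.1, the matrix $\hat H$ is symmetric. If $u_2=(I-H_{22})^{-1}H_{21}u_1$, then $H$ maps $(u_1,u_2)$ to $(\hat Hu_1,u_2)$. Comparing norms gives $\|\hat H\|\le\rho$.

The final residual is $(\hat c-(I-\hat H)y_1,\,0)$. Moreover $\hat c=(I-\hat H)y_1^*$, where the exact solution satisfies $\|y_1^*\|\le\|c\|/\delta$.

Write $\xi=\cosh t$ and take $d=\lceil3/\sqrt\delta\rceil$. Then $\coth(t/2)\le\sqrt{2/\delta}\le d/2$ and $dt\ge3$. For $j\ge d$, use the polynomial $\psi_\xi(\xi z)\,T_{j-d}(\xi z)/T_{j-d}(\xi)\in\mathcal S_j$. By (3.1), the relative residual is at most
$$\frac{\|(\xi-x)\psi_\xi\|_\infty}{(\xi-1)\,T_{j-d}(\xi)}\le\frac{\coth(t/2)\coth(dt/2)}{d\;T_{j-d}(\xi)}\le2q^{j-d}.$$
By (1.2), $j=O(\ell/\sqrt\delta)$ suffices.

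*Lower bound.* We use a resisting oracle in the manner of [13]. Fix an algorithm that makes $k$ products. Let $E_0$ be symmetric and block tridiagonal, with blocks numbered $0,\dots,k+1$ and $\|E_0\|\le\rho$. Let $J_0$ be block diagonal, with blocks either (i) all equal to $[1]$, or (ii) all equal to $\begin{bmatrix}0&1\\1&0\end{bmatrix}$. Let $c_0$ be the first coordinate vector.

We construct $U=[U_0,\dots,U_{k+1}]$ with orthonormal columns and $JU=UJ_0$, and present the problem $E=UE_0U^T$, $c=Uc_0$. First choose $U_0$. After the $i$th query $g_i$, choose $U_i$ orthogonal to $U_0,\dots,U_{i-1}$ and to $g_1,\dots,g_i$. The later blocks will also be orthogonal to $g_i$, so the answer $Eg_i$ is already determined. Treat $g_{k+1}=Jy$, where $y$ is the output, as a last query.

In case (i), these choices are possible for large $n$. In case (ii), take the columns of $U_i$ to be $(e_+\pm e_-)/\sqrt2$, with unit vectors satisfying $Je_\pm=\pm e_\pm$. Each of $e_\pm$ is subject to at most $2k+2$ linear conditions, so the choices are possible if $m\ge2k+3$ and $n$ is large. In both cases,
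$$\|c-(I-H)y\|\ge\|c_0-(J_0-E_0)g\|, \tag{5.1}$$
where $g=U^Tg_{k+1}$ has last block zero.

In case (i), apply Lemma 2.2 with $m=0$ and degree $k+1$. Let $E_0$ be the Lanczos matrix of order $k+2$ for the resulting matrix and vector. There is no earlier breakdown, since the minimum in the lemma is positive. The vector $g$ lies in the Krylov space of dimension $k+1$, so (5.1) is at least $1/T_{k+1}(\xi)$. Success therefore requires $k\ge1$ and $k+1\ge\ell/(2\sqrt\delta)$.

In case (ii), call the coordinate vectors of block $i$ $u_i$ and $v_i$, so that $c_0=u_0$ and $J_0u_i=v_i$. Set $\tilde u_0=\rho u_0+\sqrt{1-\rho^2}\,u_1$ and $\tilde u_i=u_{i+1}$ for $1\le i\le k$. Define
$$E_0=\rho\sum_{i=0}^k\big(v_i\tilde u_i^T+\tilde u_iv_i^T\big),\qquad z=u_0+\sqrt{1-\rho^2}\sum_{i=1}^{k+1}\rho^{-i}u_i .$$
Then $\|E_0\|=\rho$, $\|z\|=\rho^{-(k+1)}$, and $(J_0-E_0)z$ is a multiple of $v_{k+1}$. Hence $z^T(c_0-(J_0-E_0)g)=1$, and (5.1) is at least $\rho^{k+1}$. Success thus requires either $m\le2k+2$ or $k+1\ge\ell/(2\delta)$.

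Combining the two cases gives
$$2k\ge k+1\ge\tfrac14\big(\min\{m,\ell/\delta\}+\ell/\sqrt\delta\big)\ge\tfrac14\min\{\ell/\delta,\ m+\ell/\sqrt\delta\}.\qquad∎$$

REMARK 4. *With $k$ products, iterative refinement forms $y=(I+H+\dots+H^k)c$, whose relative residual is at most $\rho^{k+1}$. Case (ii) shows that this guarantee is exactly optimal among deterministic algorithms whenever $m\ge2k+3$.*

**6. Conclusions.** Under assumption (1.1), the inertia determines how much acceleration symmetry guarantees. For a fixed tolerance, the worst-case count of GMRES grows like $\sqrt{(m+1)/\delta}$ until it meets that of plain refinement, at $m$ of order $1/\delta$. Using the signs of the pivots makes the dependence on $m$ additive. When $m$ is of order $\delta^{-1/2}$, this lowers the count from order $\delta^{-3/4}$ to order $\delta^{-1/2}$.

These are worst-case results over all symmetric errors of a given norm, and they do not cover rounding errors in the solves. They guarantee acceleration for nearly definite problems. They also show that, when both signs are plentiful, gains such as those reported in [2] cannot be deduced from symmetry and the norm of the error alone.

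## REFERENCES

[1] N. I. Achieser, *Theory of Approximation*, Ungar, New York, 1956.

[2] M. Arioli and J. Scott, *Chebyshev acceleration of iterative refinement*, Technical Report RAL-TR-2011-010, Rutherford Appleton Laboratory (2011).

[3] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer, *GMRES and the minimal polynomial*, BIT, 36 (1996), pp. 664–675.

[4] A. K. Carr, E. de Sturler, and M. Embree, *Analysis of GMRES for low-rank and small-norm perturbations of the identity matrix*, arXiv:2210.12053 (2022).

[5] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955 (2026).

[6] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842 (2026).

[7] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Review, 40 (1998), pp. 547–578.

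[8] P. L. Duren, *Theory of $H^p$ Spaces*, Academic Press, New York, 1970.

[9] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.

[10] L. A. Hageman and D. M. Young, *Applied Iterative Methods*, Academic Press, New York, 1981.

[11] S. Hyvönen and O. Nevanlinna, *Robust bounds for Krylov methods*, BIT, 40 (2000), pp. 267–290.

[12] H. Langer, *Spectral functions of definitizable operators in Krein spaces*, in Functional Analysis, Lecture Notes in Math. 948, Springer, Berlin, 1982, pp. 1–46.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] O. Nevanlinna, *Robust bounds for Krylov methods revisited*, BIT, 66 (2026), article 15.

[15] D. J. Newman and T. J. Rivlin, *Approximation of monomials by lower degree polynomials*, Aequationes Math., 14 (1976), pp. 451–455.

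[16] A. Wathen, *On complex eigenvalues of a real nonsymmetric matrix*, arXiv:2503.18501 (2025).
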